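\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\one}{\mathbf 1}
\newcommand{\mcG}{\mathcal G}
\newcommand{\oi}[1]{\left]#1\right[}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\inte}{int}
\allowdisplaybreaks

\begin{document}

\title{On gluing convex functions along rough interfaces:\\ the H\"older threshold $2/3$}
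\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let a continuous function be locally convex on both sides of a hypersurface. If its gradients match along the hypersurface, must it be convex? We prove that the answer is yes for all $\alpha$-H\"older graphs precisely when $\alpha\geq 2/3$, in every dimension $n\geq2$. For $\alpha\geq2/3$, convexity can fail only through a concave crease along the graph of a difference of convex functions. An interface that contains no such graph needs no matching condition at all. For $\alpha<2/3$, we construct continuously differentiable counterexamples. As an application, the graph of fractional Brownian motion is removable for continuous convex functions if and only if its Hurst index is at least $2/3$.
\end{abstract}

\section{Introduction}

Take the Weierstrass function
\begin{equation}\label{e:W}
\vp(x):=\sum_{j\geq0}2^{-2j/3}\cos(2^jx)
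\end{equation}
and cut the plane into the two pieces
\[
A_1:=\{(x,y)\mid y\geq\vp(x)\}
\quad\text{and}\quad
A_2:=\{(x,y)\mid y\leq\vp(x)\}.
\]
Let $f\colon\RR^2\to\RR$ be continuous, and locally convex on the interior of each piece. Nothing is assumed about how the slopes of $f$ on the two sides are related. Nevertheless, \emph{$f$ has to be convex} (see Example~\ref{ex:W}).

For $\vp\equiv0$ this is false, as $f(x,y)=-|y|$ shows, but it becomes true when $f$ is also differentiable. If $\vp$ is a Brownian path, then it is false \emph{even for continuously differentiable $f$} (see Theorem~\ref{t:fbm}).

Bauschke, Lucet and Phan \cite{BLP} asked when convexity of the components of a piecewise-defined function passes to the whole function. They gave conditions for finitely many convex pieces, and showed in particular that continuous differentiability suffices \cite[Corollary~5.5]{BLP}. Adjacent convex pieces meet along flat interfaces, and the examples above show that the shape of the interface matters. Our aim is \emph{to determine how rough the interfaces may be before first-order conditions cease to guarantee convexity.} The answer is as follows.
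\begin{itemize}
\item If the interfaces are covered by countably many $\tfrac23$-H\"older graphs, then either the function is convex or it has a concave crease along the graph of a difference of convex functions (Theorem~\ref{t:main1}). This characterizes the removable sets of this class (Corollary~\ref{c:remov}).
\item For every $\alpha<2/3$, some nonconvex $C^1$ function is locally convex off a single $\alpha$-H\"older graph (Theorem~\ref{t:main2}). Its gradient can be H\"older continuous with any exponent below $1-\alpha$, and with no exponent above $1-\alpha$ (Proposition~\ref{p:beta}).
\item For fractional Brownian motion, the transition takes place at the Hurst index $2/3$ (Theorem~\ref{t:fbm}).
\end{itemize}
Earlier work on removable sets for convex functions is described in Remark~\ref{r:remov}. The exponent $2/3$ is also known from a removability problem for Sobolev functions (see Remark~\ref{r:sob}).

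Section~\ref{s:second} turns a failure of convexity into a statement about a measure, and Section~\ref{s:mod} shows that this measure cannot charge a $\tfrac23$-H\"older graph. Creases are studied in Section~\ref{s:crease}, and the device behind the counterexamples is built in Section~\ref{s:casc}. Section~\ref{s:main} contains the main results. Sections~\ref{s:yes} and~\ref{s:no} apply them to specific curves.

\medskip
\noindent{\bf Notation:}
We fix $n\geq2$ and write points of $\RR^n$ as $z=(x,y)\in\RR^{n-1}\times\RR$. The vector $e:=(0,1)$ is called \emph{vertical}. For a real function $f$ on an open set, $S_f$ is the set of points having no convex neighbourhood on which $f$ is convex. It is relatively closed, and $f$ is \emph{locally convex off $E$} if $S_f\subseteq E$. On an open convex set, $f$ is convex exactly when $S_f=\varnothing$. The one-sided directional derivative is $f'(z;v)$, Lebesgue measure is $|\cdot|$, and $\one_A$ equals $1$ on $A$ and $0$ elsewhere.

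A \emph{hypersurface} is a set which, in some orthonormal coordinates, is the graph $\gra\vp$ of a continuous function $\vp$ on a nonempty open convex set $U\subseteq\RR^{n-1}$. It is \emph{$\alpha$-H\"older} if $\vp$ is $\alpha$-H\"older on compact subsets of $U$. It is a \emph{d.c.\ patch} if $\vp$ is a difference of two convex functions on $U$. Following \cite{PR}, a closed set $E\subseteq\RR^n$ is \emph{c-removable} if every continuous $f\colon\RR^n\to\RR$ with $S_f\subseteq E$ is convex.

\section{Convexity and second derivatives}\label{s:second}

This section takes place in the plane.

\begin{fact}\label{f:MA}
{\rm(See \cite[Sections~1.1--1.2]{Gut}.)}
Let $V$ be convex on an open convex subset of $\RR^2$. Then $M_V(A):=|\partial V(A)|$ defines a Radon measure, which has density $\det\nabla^2V$ if $V$ is smooth. If convex functions $V_j$ converge to $V$ locally uniformly, then $M_{V_j}\to M_V$ weakly.
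\end{fact}

\begin{lemma}\label{l:V}
Let $V$ be convex on $O:=\oi{a,b}\times\RR$, and suppose that, for some $K>0$,
\begin{equation}\label{e:semi}
(\forall z\in O)(\forall t\in\RR)\quad V(z+te)+V(z-te)-2V(z)\leq 2Kt^2.
\end{equation}
Let $\mu:=V_{xx}$ and $g:=V_{xy}$ in the sense of distributions. Then $\mu$ is a nonnegative Radon measure, $M_V\leq2K\mu$, and $g\in L^2_{\rm loc}(O)$. Moreover,
\begin{equation}\label{e:parts}
\int\zeta_y\,d\mu=\iint\zeta_x\,g\,dx\,dy
\end{equation}
for every Lipschitz function $\zeta$ with compact support in $O$ for which $\zeta_y$ is continuous.
\end{lemma}
\begin{proof}
Let $V^\ve$ be a standard mollification of $V$. Its Hessian is positive semidefinite, and $V^\ve_{yy}\leq2K$. Hence $\mu\geq0$, and
\[
\det\nabla^2V^\ve+(V^\ve_{xy})^2=V^\ve_{xx}V^\ve_{yy}\leq2KV^\ve_{xx},
\]
where both terms on the left are nonnegative. As $\ve\to0^+$, the measures $V^\ve_{xx}\,dx\,dy$ converge weakly to $\mu$. Thus $M_V\leq2K\mu$ by Fact~\ref{f:MA}. Also, $V^\ve_{xy}$ is bounded in $L^2$ on every compact set, so $g\in L^2_{\rm loc}(O)$. For smooth $\zeta$, both sides of \eqref{e:parts} equal $\iint V\zeta_{xxy}$. The general case follows by mollifying $\zeta$, for then $\zeta_y$ is approximated uniformly and $\zeta_x$ in $L^2$.
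\end{proof}

The next proof uses the contact set argument familiar from the Aleksandrov--Bakelman--Pucci maximum principle (see \cite[Section~1.4]{Gut}).

\begin{lemma}\label{l:contact}
Let $F\colon[a,b]\times\RR\to\RR$ be continuous and convex in $y$, with $|F(x,y)|\leq C(1+|y|)$. Assume that $F$ is locally convex in $O:=\oi{a,b}\times\RR$ off a closed set $E$, and that $F(\cdot,0)$ is somewhere strictly above its chord over $[a,b]$. Then there is a convex function $V$ on $O$ which satisfies \eqref{e:semi} for some $K$ and has $M_V(E\cap O)>0$.
\end{lemma}
\begin{proof}
After subtracting an affine function of $x$, we have $F(a,0)=F(b,0)=0$ and $F(x_0,0)=3\eta>0$ for some $x_0\in\oi{a,b}$. By continuity and linear growth, there is $K>1$ such that
\[
(\forall y\in\RR)\quad\max\{F(a,y),F(b,y)\}\leq\eta+(K-1)y^2.
\]
Set
\[
w(x,y):=Ky^2+\eta\,\frac{(x-a)(b-x)}{(b-a)^2}-F(x,y).
\]
Then $w(x_0,0)\leq-2\eta$, while $w\geq y^2-\eta$ on the two boundary lines. The function $w$ is bounded below, so its convex envelope
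\[
V(z):=\inf\Big\{\textstyle\sum_it_iw(z_i)\;\Big|\;z=\sum_it_iz_i\text{ is a convex combination in }[a,b]\times\RR\Big\}
\]
is finite. Since $F$ is convex in $y$, the function $w$ satisfies the inequality in \eqref{e:semi} on the closed strip. Translating all the $z_i$ by $\pm te$ shows that $V$ satisfies it too.

Let $(p,q)$ belong to the nonempty open set defined by $|p|(b-a)+q^2/4<\eta$. The function $w(x,y)-p(x-x_0)-qy$ is coercive and exceeds $-2\eta$ on the boundary lines. It therefore attains its minimum at some $z\in O$. Near each point of $O\smallsetminus E$ it is strictly concave in $x$, so $z\in E$. The affine function with gradient $(p,q)$ and value $w(z)$ at $z$ minorizes $w$, and hence $V$. As $V(z)\leq w(z)$, we get $(p,q)\in\partial V(z)$. Thus $\partial V(E\cap O)$ has positive area.
\end{proof}

\section{Moderate graphs}\label{s:mod}

We need H\"older continuity only in an averaged form.

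\begin{definition}[moderate functions and hypersurfaces]\label{d:mod}
For a continuous function $\vp\colon[a,b]\to\RR$, set $\osc(x,t):=\diam\vp([x-t,x+t]\cap[a,b])$ and
\[
R_k:=1+4^k\int_a^b\osc(x,2^{-k})^3\,dx.
\]
We call $\vp$ \emph{moderate} if $\sum_{k\geq0}1/R_k=+\infty$. A continuous function on an open convex subset of $\RR^{n-1}$, and likewise its graph, is called moderate if its restriction to every compact segment, parametrized by arc length, is moderate.
\end{definition}

A moderate function remains moderate when it is restricted to a subinterval. The same is true when an affine function is added, because this changes $R_k$ by a bounded factor.

\begin{example}\label{ex:holder}
Every $\tfrac23$-H\"older hypersurface is moderate, since $(R_k)$ is bounded on each segment. Even the modulus of continuity $t^{2/3}(\log(1/t))^{1/3}$ is allowed, since it gives $R_k=O(k)$.
\end{example}

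\begin{lemma}\label{l:null}
Let $V$ and $\mu$ be as in Lemma~\ref{l:V}, and let $\vp\colon[a,b]\to\RR$ be moderate. Then $\mu(O\cap\gra\vp)=0$, and consequently $M_V(O\cap\gra\vp)=0$.
\end{lemma}
\begin{proof}
Fix $[a',b']\subseteq\oi{a,b}$, and let $\Gamma$ be the graph of $\vp$ over $[a',b']$. Fix also a smooth function $\theta$, supported in $[-2,2]$, with $\theta'=1$ on $[-1,1]$. Below, $C$ depends only on $\theta$ and $b-a$.

For $s\in[0,1]$ and $k\geq0$, let $\mathcal D_k^s$ consist of those intervals $s+2^{-k}[j,j+1]$, $j\in\ZZ$, which lie in $[a',b']$. For such an interval $I$, choose $y_I\in\vp(I)$ and set $\ell_I:=|I|+\diam\vp(I)$. Let $T_I$ be the symmetric tent function of height $1$ with support $I$. Define
\[
\zeta_k^s(x,y):=\sum_{I\in\mathcal D_k^s}T_I(x)\,\ell_I\,\theta\Big(\frac{y-y_I}{\ell_I}\Big).
\]

The vertical derivative $\partial_y\zeta_k^s$ is continuous, is bounded by $C$, and equals $\sum_IT_I(x)$ on $\Gamma$. For $k\geq m$, the support of $\zeta^s_k$ lies in the compact set
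\[
Q_m:=\Big\{(x,y)\;\Big|\;a'\leq x\leq b',\ |y-\vp(x)|\leq3\big(2^{-m}+\sup\nolimits_u\osc(u,2^{-m})\big)\Big\}.
\]
These sets decrease to $\Gamma$.

For fixed $y$, the horizontal derivative $\partial_x\zeta_k^s(\cdot,y)$ is a linear combination of the Haar functions $T_I'$ of generation $k$. Hence, for fixed $s$, the functions $\partial_x\zeta_k^s$ are pairwise orthogonal in $L^2(\RR^2)$. Since $\diam\vp(I)\leq\osc(x,2^{-k})$ for all $x\in I$, we also have
\[
\|\partial_x\zeta_k^s\|_2^2=4\|\theta\|_2^2\sum_{I\in\mathcal D_k^s}\frac{\ell_I^3}{|I|}\leq CR_k.
\]

Let $m\leq m'$ and set $\Sigma:=\sum_{k=m}^{m'}1/R_k$ and $t_k:=1/(\Sigma R_k)$. Then $\sum_{k=m}^{m'}t_k=1$ and $\sum_{k=m}^{m'}t_k^2R_k=1/\Sigma$. Applying \eqref{e:parts} to $\sum_{k=m}^{m'}t_k\zeta_k^s$, and using orthogonality, we obtain
\begin{equation}\label{e:key}
\sum_{k=m}^{m'}t_k\int_\Gamma\sum_{I\in\mathcal D_k^s}T_I(x)\,d\mu
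\leq C\,\Sigma^{-1/2}\|g\|_{L^2(Q_0)}+C\mu(Q_m\smallsetminus\Gamma).
\end{equation}
Let $\Gamma_m$ be the graph of $\vp$ over $[a'+2^{-m},b'-2^{-m}]$. For $x$ in this interval and $k\geq m$, the mean of $\sum_{I\in\mathcal D^s_k}T_I(x)$ over $s\in[0,1]$ is $1/2$. Integrate \eqref{e:key} in $s$ and let $m'\to\infty$. As $\vp$ is moderate, $\Sigma\to+\infty$, and so
\[
\tfrac12\mu(\Gamma_m)\leq C\mu(Q_m\smallsetminus\Gamma).
\]
The right side tends to $0$ as $m\to\infty$. Thus the graph over $\oi{a',b'}$ is $\mu$-null, and $[a',b']$ was arbitrary. The last assertion follows from $M_V\leq2K\mu$.
\end{proof}

The following setting is used here and in the next section:
\begin{subequations}\label{e:AA}
\begin{align}
&\text{$U\subseteq\RR^{n-1}$ is open and convex, and $J\subseteq\RR$ is an open interval;}\\
&\text{$\vp\colon U\to J$ and $f\colon U\times J\to\RR$ are continuous;}\\
&S_f\subseteq\gra\vp.
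\end{align}
\end{subequations}

\begin{proposition}[one direction suffices]\label{p:vert}
Assume \eqref{e:AA}. If $\vp$ is moderate and $f(x,\cdot)$ is convex for every $x\in U$, then $f$ is convex.
\end{proposition}
\begin{proof}
Otherwise $f$ rises above its chord on some nonvertical segment. Restricting to the vertical plane through this segment, we may assume that $n=2$ and that the segment is the graph of an affine function $l\colon[a,b]\to J$.

We first extend $f$ to a strip. Choose compact intervals with $l([a,b])\subseteq J_0\subseteq\inte J_1$ and $J_1\subseteq J$. Let $c$ be the minimum of $f$ on $[a,b]\times J_1$. Set $\chi(y):=c+\Lambda\dist(y,J_0)$, with $\Lambda$ so large that, at both endpoints of $J_1$, $\chi$ exceeds the maximum of $f$ on $[a,b]\times J_1$. Define $\tilde f:=\max\{f,\chi\}$ on $[a,b]\times J_1$, and $\tilde f:=\chi$ on the rest of $[a,b]\times\RR$. Then $\tilde f$ is continuous, convex in $y$, of linear growth, and locally convex off $\gra\vp$. It agrees with $f$ on $[a,b]\times J_0$.

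Now $F(x,y):=\tilde f(x,y+l(x))$ satisfies the assumptions of Lemma~\ref{l:contact} with $E=\gra(\vp-l)$. Since $\vp-l$ is moderate, the conclusion of that lemma contradicts Lemma~\ref{l:null}.
\end{proof}

\section{Concave creases}\label{s:crease}

\begin{definition}[concave crease]\label{d:crease}
A \emph{concave crease} of $f$ is a d.c.\ patch $P$ such that, with $e$ the vertical vector in the coordinates of $P$, the derivatives $f'(z;\pm e)$ exist in $\left[-\infty,+\infty\right[$ and
\begin{equation}\label{e:crease}
f'(z;e)+f'(z;-e)<0
\end{equation}
for every $z\in P$.
\end{definition}

Every concave crease lies in $S_f$. In the next result, $\vp$ is only assumed to be continuous.

\begin{proposition}\label{p:crease}
Assume \eqref{e:AA}, and suppose that $f(x_0,\cdot)$ is not convex for some $x_0\in U$. Then the graph of $\vp$ over some ball centred at $x_0$ is a d.c.\ patch and a concave crease of $f$.
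\end{proposition}
\begin{proof}
For each $x\in U$, the function $f(x,\cdot)$ is convex on both of the intervals into which $\vp(x)$ divides $J$, their common endpoint included. Hence $f'(z;\pm e)$ exists in $\left[-\infty,+\infty\right[$ for $z\in\gra\vp$, and \eqref{e:crease} holds at $z_0:=(x_0,\vp(x_0))$. Choose real numbers
\[
f'(z_0;e)<s_1<s_2<-f'(z_0;-e),
\]
and set $F_i(x,y):=f(x,y)-s_iy$ for $i\in\{1,2\}$. Then $F_i'(z_0;\pm e)<0$. So, for a small $\tau>0$ and $y_\pm:=\vp(x_0)\pm\tau$, the inequalities
\[
y_-<\vp(x)<y_+\quad\text{and}\quad F_i(x,y_\pm\pm\tau)<F_i(x,y_\pm)
\]
hold at $x=x_0$. By continuity, they hold on an open ball $B$ centred at $x_0$. Convexity on each side of the graph now shows that, for $x\in B$,
\begin{equation}\label{e:mono}
\text{$F_i(x,\cdot)$ increases strictly on $[y_-,\vp(x)]$ and decreases strictly on $[\vp(x),y_+]$.}
\end{equation}
It also follows that \eqref{e:crease} holds on the graph over $B$.

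We claim that $m_i(x):=F_i(x,\vp(x))$ is convex on $B$. This will finish the proof, because $\vp=(m_1-m_2)/(s_2-s_1)$.

Suppose the claim is false. Then there are a segment in $B$, which we identify with $[0,1]$, and an affine function $l$ on it, such that $m:=m_i-l$ vanishes at $0$ and $1$ and has a positive maximum. Consider $G(t,y):=F_i(t,y)-l(t)$ on the rectangle $[0,1]\times[y_-,y_+]$. By \eqref{e:mono}, $G<\max m$ on the boundary of the rectangle. Choose $c<\max m$ such that $G<c$ on this boundary, and let $\oi{t_0,t_1}$ be a component of $\{m>c\}$.

By \eqref{e:mono}, for every $t\in[t_0,t_1]$ the equation $G(t,y)=c$ has exactly one solution $u(t)\in[\vp(t),y_+]$ and exactly one solution $v(t)\in[y_-,\vp(t)]$. The functions $u$ and $v$ have compact graphs, so they are continuous. They coincide at $t_0$ and $t_1$, whereas $y_-<v<\vp<u<y_+$ on $\oi{t_0,t_1}$.

For $t\in\oi{t_0,t_1}$, the function $G$ is convex near $(t,u(t))$, and there its sublevel set $\{G\leq c\}$ agrees with the epigraph of $u$. Hence $u$ is convex. In the same way, $v$ is concave. Thus $u-v$ is a convex function which is positive on $\oi{t_0,t_1}$ and zero at both endpoints. This is impossible.
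\end{proof}

Conversely, every d.c.\ patch can cause a failure of convexity.

\begin{lemma}\label{l:dc}
For every d.c.\ patch $P$, there is a continuous nonconvex function $f\colon\RR^n\to\RR$ with $S_f\subseteq P$.
\end{lemma}
\begin{proof}
A convex function is Lipschitz on each closed ball inside its open domain, and it extends from that ball to a finite convex function on the whole space. So we may assume that $P$ is the graph of $g-h$ over a ball $B$ centred at $x_0$, where $g$ and $h$ are convex on $\RR^{n-1}$. Take a smooth $\chi\colon\RR^{n-1}\to[0,1]$ with compact support in $B$ and $\chi(x_0)=1$. Set
\[
F(x,t):=\chi(x)^2\max\{1-|t|,0\}^2+K\|x\|^2.
\]
For $0<|t|<1$, the second derivative of $F$ in the direction $(v,w)$ is at least
\[
2\chi^2w^2-8\chi\|\nabla\chi\|\,\|v\|\,|w|+\big(2K-\|\nabla^2(\chi^2)\|\big)\|v\|^2,
\]
which is nonnegative when $K$ is large. As $F$ is $C^1$ for $t\neq0$, it is then convex on each of the half-spaces $\{t>0\}$ and $\{t<0\}$. Moreover, $|F_t|\leq2$ there. Define
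\[
f(x,y):=F\big(x,y-g(x)+h(x)\big)+2g(x)+2h(x).
\]
On either half-space, $F$ is the supremum of its tangent planes. Hence, on either side of $\gra(g-h)$, $f$ is a supremum of functions $l(x)+sy+(2-s)g(x)+(2+s)h(x)$ with $l$ affine and $|s|\leq2$. These functions are convex. For $x$ outside the support of $\chi$, we have $f=K\|x\|^2+2g+2h$. Therefore $S_f\subseteq P$. Finally, $f(x_0,\cdot)$ has a strict maximum, so $f$ is not convex.
\end{proof}

\section{Cascades of rectangles}\label{s:casc}

We return to the plane. The idea of the construction is to cancel a negative horizontal second derivative on one family of rectangles, at the price of creating one on a family of smaller rectangles. Each step uses up some vertical convexity. The amount is small if every relevant horizontal line meets many of the smaller rectangles.

\begin{definition}[cascade]\label{d:casc}
Let $(\delta_k)_{k\geq0}$ and $(\ell_k)_{k\geq0}$ be sequences in $\left]0,1\right]$ such that $\delta_k/\delta_{k+1}$ and $\ell_k/\ell_{k+1}$ are integers greater than $1$. Let $\mcG_k$ be a nonempty finite set of pairs $(I,u)$, where $I=[j\delta_k,(j+1)\delta_k]$ for some $j\in\ZZ$, and $u\in\ell_k\ZZ$. Set
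\[
P_k:=\bigcup_{(I,u)\in\mcG_k}I\times[u-\ell_k,u+\ell_k].
\]
These data form a \emph{cascade} on a compact set $E\subseteq\RR^2$, with \emph{branching numbers} $N_k>0$, if:
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{d:ca} whenever $(I,u)\in\mcG_k$, $u'\in\ell_{k+1}\ZZ$ and $|u'-u|\leq\ell_k$, there are at least $N_k$ intervals $I'\subseteq I$ with $(I',u')\in\mcG_{k+1}$;
\item\label{d:cb} $\sup_{z\in P_k}\dist(z,E)\to0$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{p:casc}
Given a cascade on $E$, set
\[
\lambda_k:=\prod_{j<k}\frac4{N_j}
\quad\text{and}\quad
a_k:=\frac{\lambda_{k+1}\delta_k^2}{\delta_{k+1}}.
\]
Let $\beta\in\oi{0,1}$, and assume that
\begin{equation}\label{e:sum}
\sum_{k\geq0}a_k\big(\ell_{k+1}^{-2}+\delta_k^{-1-\beta}\big)<+\infty.
\end{equation}
Then there is a nonconvex function $f\in C^{1,\beta}_{\rm loc}(\RR^2)$ with $S_f\subseteq E$.
\end{proposition}
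\begin{proof}
Let $b(s):=\cos^2(\pi s/2)$ for $|s|\leq1$, and $b(s):=0$ otherwise. Then $b\in C^{1,1}$ and
\[
\sum_{j\in\ZZ}b(s-j)=1,\qquad |b'|\leq\pi\sqrt b,\qquad|b''|\leq\pi^2/2.
\]
Set $r_k:=2\delta_k/\delta_{k+1}$. Let $\sigma_k$ be the $C^{1,1}$ function supported in $[-\delta_k,\delta_k]$ with
\[
\sigma_k''=\one_{[-\delta_k,\delta_k]}-r_k\one_{[-\delta_{k+1}/2,\,\delta_{k+1}/2]}.
\]
It exists because the right side is even and has integral zero. It satisfies $|\sigma_k'|\leq\delta_k$ and $0\leq\sigma_k\leq\delta_k^2$. Writing $c_{I'}$ for the midpoint of $I'$, define
\begin{equation}\label{e:hk}
h_k(x,y):=\frac{\lambda_{k+1}}{2\delta_k}\sum_{(I',u')\in\mcG_{k+1}}\sigma_k(x-c_{I'})\,b\Big(\frac{y-u'}{\ell_{k+1}}\Big).
\end{equation}
All estimates of second derivatives below hold almost everywhere.

Let $v=(v_1,v_2)\in\RR^2$. On the support of one summand in \eqref{e:hk}, the mixed term of its second derivative in the direction $v$ is bounded in absolute value by
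\[
\frac{2\pi\delta_k\sqrt b}{\ell_{k+1}}|v_1v_2|\leq\frac b2v_1^2+\frac{2\pi^2\delta_k^2}{\ell_{k+1}^2}v_2^2,
\]
where $b$ is evaluated at $(y-u')/\ell_{k+1}$. Since $5\pi^2/2<25$, this second derivative is at least
\begin{equation}\label{e:one}
\Big(\frac12-r_k\one_{I'}(x)\Big)\,b\,v_1^2-\frac{25\,\delta_k^2}{\ell_{k+1}^2}v_2^2
\end{equation}
on the support of the summand.

To add up these bounds, we make three observations. First, almost every point lies in the supports of at most $2r_k$ summands. Second,
\[
\sum_{(I',u')\in\mcG_{k+1}}\one_{I'}(x)\,b\Big(\frac{y-u'}{\ell_{k+1}}\Big)\leq\one_{P_{k+1}}(x,y).
\]
Third, let $(x,y)\in I\times[u-\ell_k,u+\ell_k]$ with $(I,u)\in\mcG_k$. Every $u'\in\ell_{k+1}\ZZ$ with $|y-u'|<\ell_{k+1}$ satisfies $|u'-u|\leq\ell_k$, because $u\pm\ell_k\in\ell_{k+1}\ZZ$. For each such $u'$, Definition~\ref{d:casc}\ref{d:ca} provides at least $N_k$ summands with $|x-c_{I'}|<\delta_k$. So the terms $b/2$ in \eqref{e:one} add up to at least $N_k/2$ on $P_k$. Since $\lambda_{k+1}N_k=4\lambda_k$, we obtain
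\begin{equation}\label{e:tele}
\langle v,\nabla^2h_k\,v\rangle\geq
\Big(\frac{\lambda_k}{\delta_k}\one_{P_k}-\frac{\lambda_{k+1}}{\delta_{k+1}}\one_{P_{k+1}}\Big)v_1^2-\frac{50\,a_k}{\ell_{k+1}^2}v_2^2.
\end{equation}

The first two observations also give
\[
\|\partial_x^i\partial_y^jh_k\|_\infty\leq Ca_k\delta_k^{-i}\ell_{k+1}^{-j}\quad\text{for } i+j\leq2,
\]
with an absolute constant $C$. By interpolation, the $C^{1,\beta}$ norm of $h_k$ is at most a constant times $a_k\min\{\delta_k,\ell_{k+1}\}^{-1-\beta}$. In view of \eqref{e:sum}, the series $h:=\sum_kh_k$ converges in $C^{1,\beta}(\RR^2)$, and $K:=25\sum_ka_k\ell_{k+1}^{-2}$ is finite. Set
\[
f(x,y):=Ky^2+h(x,y).
\]

The coefficients of $v_1^2$ in \eqref{e:tele} telescope. Hence the $C^{1,1}$ function $Ky^2+\sum_{j\leq k}h_j$ has a positive semidefinite Hessian almost everywhere outside $P_{k+1}$. It is therefore convex on every closed disc that misses $P_{k+1}$. A closed disc that misses $E$ also misses $P_{k+1}$ for all large $k$. Thus $S_f\subseteq E$.

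Finally, $h$ has compact support by Definition~\ref{d:casc}\ref{d:cb}, and $h\geq h_0\geq0$ with $h_0\not\equiv0$. So $f$ is bounded and nonconstant on some horizontal line, and it cannot be convex.
\end{proof}

\section{Main results}\label{s:main}

From now on, $\Omega$ is an open convex subset of $\RR^n$. Junctions and accumulations of interfaces are handled by a category argument.

\begin{lemma}\label{l:baire}
Let $f\colon\Omega\to\RR$ be continuous and nonconvex, and let $S_f$ be covered by countably many hypersurfaces. Then, in the coordinates of one of them, say $\gra\vp$, there is a set $U\times J\subseteq\Omega$ on which $f$ is not convex and for which the restrictions of $f$ and $\vp$ satisfy \eqref{e:AA}.
\end{lemma}
\begin{proof}
The set $S_f$ is nonempty and locally compact, and each hypersurface is a countable union of compact sets. By Baire's theorem, there are an open set $O\subseteq\Omega$ and one of the hypersurfaces, $\gra\vp$, such that $\varnothing\neq S_f\cap O\subseteq\gra\vp$. Take a product neighbourhood $U\times J\subseteq O$ of a point of $S_f\cap O$, with $U$ a ball in the domain of $\vp$ so small that $\vp(U)\subseteq J$.
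\end{proof}

\begin{theorem}[main result I]\label{t:main1}
Let $f\colon\Omega\to\RR$ be continuous. Assume that $S_f$ is covered by countably many $\tfrac23$-H\"older hypersurfaces or, more generally, by countably many moderate hypersurfaces. Then exactly one of the following holds:
\begin{enumerate}[label={\rm(\alph*)}]
\item $f$ is convex.
\item $f$ has a concave crease (recall Definition~\ref{d:crease}). In particular, $S_f$ contains a d.c.\ patch.
\end{enumerate}
\end{theorem}
\begin{proof}
A convex function has no concave crease. Suppose that $f$ is not convex, and take $U$, $J$ and $\vp$ from Lemma~\ref{l:baire}. The function $\vp$ is moderate (see Example~\ref{ex:holder}). By Proposition~\ref{p:vert}, there is $x_0\in U$ such that $f(x_0,\cdot)$ is not convex on $J$. Proposition~\ref{p:crease} now yields a concave crease.
\end{proof}

We call $z^*$ a \emph{local subgradient} of $f$ at $z$ if $f\geq f(z)+\langle z^*,\cdot-z\rangle$ near $z$.

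\begin{corollary}[piecewise-defined functions]\label{c:pieces}
Let $\Omega$ be the union of countably many sets $A_i$, each of whose boundaries is covered by countably many $\tfrac23$-H\"older hypersurfaces. Let $f\colon\Omega\to\RR$ be continuous, and locally convex on every $\inte A_i$. Let $E$ be any set that contains no d.c.\ patch. If, at each point of $\Omega\smallsetminus E$, the function $f$ is differentiable or has a local subgradient, then $f$ is convex.
\end{corollary}
\begin{proof}
The boundaries of the $A_i$ cover $S_f$. Inequality \eqref{e:crease} cannot hold at a point of $\Omega\smallsetminus E$, so a concave crease would be a d.c.\ patch inside $E$. Apply Theorem~\ref{t:main1}.
\end{proof}

\begin{remark}[convex pieces]
The boundary of a convex set is covered by countably many Lipschitz hypersurfaces. For finitely many closed convex pieces, a common subgradient of the components that are active at $z$ is a local subgradient of $f$ at $z$. The existence of such a vector outside a finite set is the condition used in \cite[Theorem~5.1]{BLP}. Corollary~\ref{c:pieces} dispenses with the convexity of the pieces, and with the finiteness of both their number and the exceptional set.
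\end{remark}

\begin{corollary}[removable sets]\label{c:remov}
Let $E\subseteq\RR^n$ be closed and covered by countably many moderate hypersurfaces. Then $E$ is c-removable if and only if it contains no d.c.\ patch.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{t:main1} with Lemma~\ref{l:dc}.
\end{proof}

The next theorem shows that the exponent $2/3$ cannot be lowered in any of these results.

\begin{theorem}[main result II]\label{t:main2}
Let $0<\alpha<2/3$ and $0<\beta<1-\alpha$. Then there are an $\alpha$-H\"older function $\vp\colon\RR^{n-1}\to\RR$ and a nonconvex function $f\in C^{1,\beta}_{\rm loc}(\RR^n)$ which is locally convex on both sides of $\gra\vp$. Moreover, $S_f$ contains no d.c.\ patch. For $n=2$, it is a compact, totally disconnected set of area zero.
\end{theorem}
\begin{proof}
First let $n=2$. Fix $H$ with $\alpha<H<\min\{2/3,1-\beta\}$. For an integer $M\geq2$, set
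\[
N:=\lceil M^{1/H-1}\rceil\quad\text{and}\quad D:=2(2M+1)N.
\]
As $M\to\infty$, the number $D$ is comparable to $M^{1/H}$. Since $H>\alpha$, $2/H-1>2$ and $1-H>\beta$, we can fix $M$ so large that
\begin{equation}\label{e:M}
D^\alpha\leq M,\qquad4M^2<ND,\qquad4D^\beta<N.
\end{equation}
Set $\delta_k:=D^{-k}$, $\ell_k:=M^{-k}$ and $\mcG_0:=\{([0,1],0)\}$. Given $(I,u)\in\mcG_k$, divide $I$ into $D$ equal intervals and keep every second one. Label the $(2M+1)N$ intervals kept with the numbers $u+j\ell_{k+1}$, where $j\in\ZZ$ and $|j|\leq M$, using each label $N$ times. The labelled intervals obtained in this way form $\mcG_{k+1}$.

Let $T$ be the Cantor set of points that lie in an interval of every generation. For $x\in T$, let $\vp(x)$ be the limit of the labels of the intervals containing $x$. Then
\begin{equation}\label{e:label}
|\vp(x)-u|\leq\sum_{j\geq k}\ell_j\leq2\ell_k\quad\text{whenever $(I,u)\in\mcG_k$ and $x\in T\cap I$.}
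\end{equation}
Let $x\neq x'$ be in $T$, and let $k$ be the last generation in which they share an interval. Then $|x-x'|\geq\delta_{k+1}$, so
\[
|\vp(x)-\vp(x')|\leq4\ell_k\leq4\delta_k^\alpha\leq4D^\alpha|x-x'|^\alpha.
\]
Thus $\vp$ is $\alpha$-H\"older on $T$. The formula $x\mapsto\min_{t\in T}\big(\vp(t)+4D^\alpha|x-t|^\alpha\big)$ extends it to an $\alpha$-H\"older function on $\RR$.

The graph $E$ of $\vp$ over $T$ is compact and totally disconnected, and has area zero. By construction and \eqref{e:label}, the sets $\mcG_k$ form a cascade on $E$ with $N_k=N$. The number $a_k$ is a constant multiple of $(4/(ND))^k$, so \eqref{e:sum} follows from \eqref{e:M}. Proposition~\ref{p:casc} gives the required $f$, with $S_f\subseteq E$.

For $n>2$, use $(x,y)\mapsto f(x_1,y)$ and $x\mapsto\vp(x_1)$. For every $n\geq2$, each connected subset of the resulting set $S_f$ lies in an affine subspace of dimension $n-2$. Hence $S_f$ contains no d.c.\ patch.
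\end{proof}

The bound $1-\alpha$ on the regularity of the gradient cannot be raised.

\begin{proposition}\label{p:beta}
Let $\alpha,\beta\in\left]0,1\right]$ satisfy $\alpha+\beta>1$. If $f\in C^{1,\beta}_{\rm loc}(\Omega)$ and $S_f$ is covered by countably many $\alpha$-H\"older hypersurfaces, then $f$ is convex.
\end{proposition}
\begin{proof}
By Lemma~\ref{l:baire}, it is enough to treat the setting \eqref{e:AA} with $\gra\vp$ an $\alpha$-H\"older hypersurface. Take $z,z'\in U\times J$. For small $|s|$, set
\[
\Delta(s):=\langle\nabla f(z'+se)-\nabla f(z+se),z'-z\rangle.
\]
Divide the segment $[z,z']+se$ into $m$ equal parts, and let $\nu_m(s)$ be the number of parts that meet $\gra\vp$. A given part meets the graph only for $s$ in an interval of length at most $Cm^{-\alpha}$. Hence $\int\nu_m(s)\,ds\leq Cm^{1-\alpha}$. The derivative of $f$ along the segment decreases by at most $Cm^{-\beta}$ on a part that meets the graph, and it is nondecreasing on every other part. Therefore, for small $\ve>0$,
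\[
\int_{-\ve}^\ve\Delta(s)\,ds\geq-C^2m^{1-\alpha-\beta}.
\]
Let $m\to\infty$, divide by $2\ve$, and let $\ve\to0^+$. This gives $\Delta(0)\geq0$. So $\nabla f$ is monotone, and $f$ is convex.
\end{proof}

\begin{remark}[removable sets for convex functions]\label{r:remov}
Tabor and Tabor \cite{TT} proved that a closed set is c-removable if it is \emph{intervally thin}, that is, if every segment can be made to miss it by an arbitrarily small change of the endpoints. No hypersurface has this property. Pokorn\'y \cite{Pok} disproved a claim of Pasqualini by finding a totally disconnected compact planar set that is not c-removable. Pokorn\'y and Rmoutil \cite{PR} gave a further sufficient condition for removability, and showed that planar product sets of positive area are not removable. They asked for a characterization of c-removable sets, for a nonremovable totally disconnected null set, and for a nontrivial removable continuum in the plane \cite[Problems~6.1, 6.2 and~6.4]{PR}. Corollary~\ref{c:remov} answers the first question within its class of sets, while Theorem~\ref{t:main2} and Example~\ref{ex:W} provide the two requested examples. The subject is continued in the recent preprint \cite{II}, and no priority is claimed for the mere existence of these two examples. Our contribution is the sharp threshold. The role of d.c.\ patches is parallel to Zaj\'\i\v cek's description \cite{Zaj} of the sets on which a convex function can fail to be differentiable.
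\end{remark}

\begin{remark}[Sobolev removability]\label{r:sob}
Planar $\alpha$-H\"older graphs are removable for continuous $W^{1,2}$ functions when $\alpha>2/3$, by the work of Jones and Smirnov \cite{JS}. Tecu \cite{Tecu} gave nonremovable graphs for $\alpha<2/3$, and Doherty and Miller \cite{DM} proved Sobolev nonremovability of the Brownian graph. The idea of distributing a singular horizontal derivative over many crossings of a graph belongs to this line of work and goes back to Kaufman \cite{Kau}. Those results do not apply directly here. The function $V_x$ in Lemma~\ref{l:V} need be neither continuous nor of class $W^{1,2}$ off the graph, and a counterexample for convexity has to satisfy a pointwise matrix inequality.
\end{remark}

\begin{remark}[what is left open]
We have not decided the case $\alpha+\beta=1$ with $\alpha<2/3$. Nor do we claim that the logarithmic factor in Example~\ref{ex:holder} is optimal.
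\end{remark}

\section{Obtaining convexity without a check}\label{s:yes}

\begin{example}\label{ex:W}
Let $\vp\colon\RR\to\RR$ be moderate and of unbounded variation on every nondegenerate interval. Then $\gra\vp$ is c-removable, and so is each of its compact subarcs. This applies to the function \eqref{e:W}.
\end{example}
\begin{proof}
A planar d.c.\ patch contains a rectifiable arc, whereas $\gra\vp$ contains none. Apply Corollary~\ref{c:remov}. The function \eqref{e:W} is $\tfrac23$-H\"older and nowhere differentiable \cite{Hardy}, so it has the stated properties.
\end{proof}

\begin{example}
Let $\Phi$ be a primitive of the function $\vp$ in \eqref{e:W}. Then the $C^1$ curve $\gra\Phi$ is c-removable. In contrast, no closed set that contains a $C^2$ arc is c-removable.
\end{example}
\begin{proof}
Along a d.c.\ patch, the tangent angle has locally bounded variation. Along $\gra\Phi$ it equals $\arctan\vp$, which has unbounded variation on every interval. So Corollary~\ref{c:remov} applies. The second assertion follows from Lemma~\ref{l:dc}.
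\end{proof}

\emph{Fractional Brownian motion} with Hurst index $H\in\oi{0,1}$ is the continuous centred Gaussian process $B$ on $\RR$ with $B(0)=0$ and $\mathbb E|B(t)-B(s)|^2=|t-s|^{2H}$. For $\delta>0$ and $t_0\in\RR$,
\begin{equation}\label{e:scale}
t\mapsto\delta^{-H}\big(B(t_0+\delta t)-B(t_0)\big)\quad\text{has the same law as $B$.}
\end{equation}
Moreover, $\max_{[0,1]}|B|$ has Gaussian tails. Brownian motion is the case $H=1/2$.

\begin{example}\label{ex:fbm}
If $H\geq2/3$, then $\gra B$ is almost surely c-removable.
\end{example}
\begin{proof}
On a fixed compact interval, \eqref{e:scale} gives $\mathbb ER_k\leq1+C\,2^{(2-3H)k}\leq1+C$. By Fatou's lemma, $\liminf_kR_k<+\infty$ almost surely. Using the intervals $[-j,j]$, we see that $B$ is almost surely moderate. Also by \eqref{e:scale}, the difference quotients of $B$ at a fixed point tend to infinity in absolute value, in probability. By Fubini's theorem, almost every path is therefore nondifferentiable almost everywhere, and so has unbounded variation on every interval. Now apply Example~\ref{ex:W}.
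\end{proof}

\section{Hiding the lack of convexity on a random curve}\label{s:no}

For $H<2/3$, we shall find a cascade on the graph of $B$ by means of local times.

\begin{fact}\label{f:lt}
{\rm(See \cite{GH} and \cite[Section~2]{Xiao}.)}
Almost surely, for every compact interval $I\subseteq[0,1]$ there is a continuous function $L(I,\cdot)\geq0$ such that
\[
|\{t\in I\mid B(t)\in A\}|=\int_AL(I,y)\,dy\quad\text{for all Borel sets $A\subseteq\RR$.}
\]
There is $\gamma_0\in\oi{0,1}$ such that, for every even integer $p\geq2$,
\[
\mathbb E\,|L([0,1],y)-L([0,1],y')|^p\leq C_p|y-y'|^{\gamma_0p}\quad\text{whenever $|y-y'|\leq1$.}
\]
\end{fact}

By continuity, $L(I,y)$ is additive in $I$, and it vanishes for $y\notin B(I)$. We need the following standard uniform estimates.

\begin{lemma}\label{l:lt}
Let $0<\gamma<\gamma_0$. Almost surely, for every $\ve>0$ there is $C$ such that, for all dyadic intervals $I\subseteq[0,1]$ and all $y,y'\in\RR$,
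\begin{subequations}\label{e:lt}
\begin{align}
\diam B(I)&\leq C|I|^{H-\ve},\label{e:lta}\\
|L(I,y)-L(I,y')|&\leq C|I|^{1-H-H\gamma-\ve}|y-y'|^\gamma,\label{e:ltb}\\
L(I,y)&\leq C|I|^{1-H-\ve}.\label{e:ltc}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Let $Z$ be the $\gamma$-H\"older seminorm of $L([0,1],\cdot)$ on $\RR$, and let $Z_j$ be its seminorm on $[j,j+1]$. By Fact~\ref{f:lt} and Kolmogorov's continuity theorem, each moment of $Z_j$ is bounded uniformly in $j\in\ZZ$. Moreover, $Z_j=0$ unless $\max_{[0,1]}|B|\geq|j|-1$. Since $Z\leq\sum_jZ_j$, the Cauchy--Schwarz inequality and the Gaussian tail bound show that all moments of $Z$ are finite.

By \eqref{e:scale}, the seminorm of $L(I,\cdot)$ has the law of $|I|^{1-H-H\gamma}Z$, and $\diam B(I)$ has the law of $|I|^H\diam B([0,1])$. There are $2^m$ dyadic intervals of length $2^{-m}$ in $[0,1]$. Markov's inequality with a moment of order greater than $1/\ve$, followed by the Borel--Cantelli lemma, gives \eqref{e:lta} and \eqref{e:ltb} for all rational $\ve>0$, and hence for all $\ve>0$. As $L(I,\cdot)$ vanishes off $B(I)$, these two estimates with $\ve/2$ imply \eqref{e:ltc}.
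\end{proof}

\begin{theorem}[fractional Brownian interfaces]\label{t:fbm}
Let $E$ be the graph over $[0,1]$ of fractional Brownian motion with Hurst index $H$. Almost surely:
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{t:fa} If $H\geq2/3$, then $E$ is c-removable.
\item\label{t:fb} If $H<2/3$, then for every $\beta\in\oi{0,1-H}$ there is a nonconvex function $f\in C^{1,\beta}_{\rm loc}(\RR^2)$ that is locally convex off $E$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item \ref{t:fa} follows from Example~\ref{ex:fbm}. For \ref{t:fb}, fix $\gamma\in\oi{0,\gamma_0}$ and a path satisfying Lemma~\ref{l:lt}. Choose $\kappa\in\oi{0,1}$ so small that
\[
p_1:=2-(1+\kappa)\big(3H+2\kappa+4\kappa^2/\gamma\big)>0
\quad\text{and}\quad
p_2:=1-\beta-(1+\kappa)(H+2\kappa)>0.
\]
Let $C$ be the constant in \eqref{e:lt} for $\ve:=\kappa^3/4$. Starting from an integer $m_0$, set
\[
m_{k+1}:=\lceil(1+\kappa)m_k\rceil,\quad
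\delta_k:=2^{-m_k},\quad
\ell_k:=2^{-\lceil(H+2\kappa^2/\gamma)m_k\rceil},\quad
\tau_k:=\delta_k^{1-H+\kappa^2}.
\]
We take $m_0$ so large that $(\ell_k)$ is strictly decreasing and the constants in the estimates below are absorbed by positive powers of $\delta_0$. Let $\mcG_k$ consist of all pairs $(I,u)$ such that $I\subseteq[0,1]$ is dyadic of length $\delta_k$, $u\in\ell_k\ZZ$, and
\[
L(I,u)\geq\tau_k.
\]
For such a pair, $u\in B(I)$. Hence $\mcG_k$ is finite and Definition~\ref{d:casc}\ref{d:cb} holds. By \eqref{e:ltb}, for dyadic $I\subseteq[0,1]$ of length $\delta_k$,
\begin{equation}\label{e:near}
|y-y'|\leq\ell_k\quad\Rightarrow\quad|L(I,y)-L(I,y')|\leq C\delta_k^{1-H+2\kappa^2-\ve}\leq\tau_k/2.
\end{equation}
The function $L(I,\cdot)$ has integral $\delta_k$. By \eqref{e:lta}, its maximum is at least $\delta_k^{1-H+\ve}/C\geq2\tau_k$. Together with \eqref{e:near}, this shows that $\mcG_k\neq\varnothing$.

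We now verify Definition~\ref{d:casc}\ref{d:ca}. Write $\delta:=\delta_k$ and $\delta':=\delta_{k+1}$, so that $\delta^2\leq\delta'\leq\delta^{1+\kappa}$. Let $(I,u)\in\mcG_k$, and let $u'\in\ell_{k+1}\ZZ$ satisfy $|u'-u|\leq\ell_k$. By \eqref{e:near}, $L(I,u')\geq\tau_k/2$.

Consider the dyadic intervals $I'\subseteq I$ of length $\delta'$ with $L(I',u')>0$. On each of them, $|B-u'|\leq C(\delta')^{H-\ve}$ by \eqref{e:lta}. By Fact~\ref{f:lt} and \eqref{e:ltc}, their total length is at most $2C^2(\delta')^{H-\ve}\delta^{1-H-\ve}$. Hence those with $L(I',u')<\tau_{k+1}$ contribute to $L(I,u')$ at most
\[
2C^2(\delta')^{H-1-\ve}\delta^{1-H-\ve}\tau_{k+1}
=2C^2\delta^{1-H-\ve}(\delta')^{\kappa^2-\ve}
\leq2C^2\delta^{\kappa^3-(2+\kappa)\ve}\tau_k\leq\tau_k/4.
\]
The remaining intervals satisfy $(I',u')\in\mcG_{k+1}$ and contribute at least $\tau_k/4$. By \eqref{e:ltc}, their number is at least
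\[
\frac{\tau_k}{4C(\delta')^{1-H-\ve}}
=\frac{\delta^{\kappa^2}(\delta')^\ve}{4C}\Big(\frac\delta{\delta'}\Big)^{1-H}
\geq4\Big(\frac\delta{\delta'}\Big)^{1-H-2\kappa}=:N_k.
\]
Here we used $\delta^{\kappa^2}(\delta')^\ve\geq\delta^{3\kappa^2/2}$ and $(\delta/\delta')^{2\kappa}\geq\delta^{-2\kappa^2}$.

We have obtained a cascade on $E$ with $\lambda_k=(\delta_k/\delta_0)^{1-H-2\kappa}$. Thus $a_k$ is a constant multiple of $\delta_k^2\delta_{k+1}^{-H-2\kappa}$. Since $\delta_{k+1}\geq\tfrac12\delta_k^{1+\kappa}$ and $\ell_{k+1}\geq\tfrac12\delta_{k+1}^{H+2\kappa^2/\gamma}$, we get
\[
a_k\big(\ell_{k+1}^{-2}+\delta_k^{-1-\beta}\big)=O\big(\delta_k^{p_1}+\delta_k^{p_2}\big).
\]
As $\delta_k\leq2^{-k}$, condition \eqref{e:sum} holds, and Proposition~\ref{p:casc} provides $f$.
\end{proof}

\end{document}
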